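# Stability uniform in the control for a class of shear-thickening incompressible fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a null control can amplify an error in the initial datum. The fluid obeys Ladyzhenskaya's equations, with viscosity $\nu_0+\nu_1|\nabla y|^r$ and $\nu_0,\nu_1>0$, in a bounded domain of dimension $N\in\{2,3\}$ with no-slip walls. In the well-posedness range $r>N/2-1$, we prove that the amplification is bounded independently of the control if and only if $r\ge2$. For these exponents the whole operator, convection included, becomes monotone after adding an explicit multiple of the identity. The growth rate of perturbations and the number of determining modes then have bounds that do not involve the force, and in small enough domains every steady force has exactly one steady state. For $0<r<2$, every control region carries steady flows with arbitrarily large unstable eigenvalues. When the deformation tensor replaces the gradient, the threshold is still $r=2$ in the plane, whereas in dimension three the amplification is unbounded for every $r>1/2$.

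**Keywords:** null controls, shear-dependent viscosity, monotone operators, hydrodynamic stability.

## 1. Introduction

Let $N\in\{2,3\}$, let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, and let $T>0$. A control $v$ acts in a non-empty open set $\omega\subseteq\Omega$. The velocity $y$ and the pressure $p$ satisfy

$$
\begin{cases}
y_t+(y\cdot\nabla)y-\nabla\cdot S(\nabla y)+\nabla p=\chi_\omega v,\quad \nabla\cdot y=0 &\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}\tag{1}
$$

where

$$
S(A):=\nu(A)A,\qquad \nu(A):=\nu_0+\nu_1|A|^r,\qquad \nu_0,\nu_1,r>0,
$$

and $|A|$ is the Frobenius norm. We also study the variant with stress $S(Dy)$, where $Dy:=(\nabla y+\nabla y^{\mathsf T})/2$ is the deformation tensor. The exponent $r=1$ gives Smagorinsky's model.

Put $q:=r+2$. Let $\mathcal V$ be the space of divergence-free fields in $C_c^\infty(\Omega)^N$, and let $H$, $V$ and $V_q$ be its closures in $L^2$, $H^1$ and $W^{1,q}$. Define $\mathcal N:V_q\to V_q'$ by

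$$
\langle\mathcal N(y),\psi\rangle:=\int_\Omega S(\nabla y):\nabla\psi+b(y,y,\psi),\qquad b(u,y,\psi):=\int_\Omega (u\cdot\nabla)y\cdot\psi .
$$

The following result is due to Ladyzhenskaya [10] and Lions [11, Ch. 2, §5]. By Korn's inequality, it holds for both forms of the stress.

**Theorem 1.** *Let $r>N/2-1$, $y_0\in H$ and $f\in L^{q'}(0,T;V_q')$. The problem $y_t+\mathcal N(y)=f$, $y(0)=y_0$, has a unique solution $y\in L^q(0,T;V_q)\cap C([0,T];H)$, and $y_t\in L^{q'}(0,T;V_q')$.*

We write $y(t;y_0,v)$ for the solution of (1).

The usual stability estimates for this model deteriorate as the force grows. The operator $\mathcal N$ is treated as locally monotone, with a defect given by a power of the norm of one of the solutions; see, e.g., [7]. Uniqueness of steady states is proved under a smallness condition on the force [4]. The gain and resolution used by Cao, Giorgini, Jolly and Pakzad [1] to synchronize two solutions depend on the Grashof number. For the Navier–Stokes equations some such restriction is necessary, since steady states need not be unique [14].

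The closest force-independent estimate that we know concerns a different model, the convective Brinkman–Forchheimer equations [8, 12]. There a damping term such as $|y|^2y$ absorbs convection through the bound $|b(w,y,w)|\le\int|w||\nabla w||y|$. That bound does not suffice for (1), whose viscosity does not see the size of $y$.

In control theory, local exact controllability of the Navier–Stokes equations is treated in [6], and Huang, Liu and Zhuo [9] recently obtained global results with large oscillating controls. For (1), Carvalho, Límaco, Menezes and Thamsten [2] prove local null controllability when $r\in\{1,2\}\cup[3,\infty)$. They also compute controls for $r=2$, and suggest exploiting the stabilizing effect of the term in $\nu_1$.

A computed control is always applied to a datum that differs somewhat from the one it was designed for. This leads us to ask whether the stabilizing effect limits the resulting error, *whatever the control may be*.

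**Definition 1.** Let

$$
\Gamma(T):=\sup\frac{\|y(T;\widetilde y_0,v)\|}{\|\widetilde y_0-y_0\|},
$$

where $\|\cdot\|$ is the $L^2$ norm. The supremum is over all $y_0\ne\widetilde y_0$ in $H$ and all $v\in L^2((0,T)\times\omega)^N$ such that $y(T;y_0,v)=0$. The null controls are *uniformly robust at time $T$* if $\Gamma(T)<\infty$.

Our main result answers the question for all $\Omega$, $\omega$, $\nu_0$ and $\nu_1$.

**Theorem 2.** *Let $r>N/2-1$ and $T>0$.*

*(a) The null controls of (1) are uniformly robust at time $T$ if and only if $r\ge2$.*

*(b) With $S(Dy)$ in place of $S(\nabla y)$, they are uniformly robust at time $T$ if and only if $r\ge 2$ and $N=2$.*

**Remark 1.** A flow of length scale $\ell$ and shear rate $G$ has Reynolds number $\ell^2G/(\nu_0+\nu_1G^r)$, which is bounded in $G$ as soon as $r\ge1$. Dimensional analysis therefore suggests the wrong threshold. In the negative cases, we take $y_0=0$ and arbitrarily small $\widetilde y_0\in\mathcal V$. The controls are large, so there is no conflict with the local theory of [2].

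The positive part comes from a monotonicity property. Let $\lambda_1\le\lambda_2\le\cdots$ be the Stokes eigenvalues of $\Omega$.

**Theorem 3.** *Let $r\ge2$, suppose that $\Omega$ lies in a ball of radius $R$, and set*

$$
\mu:=\nu_0^{1-2/r}\nu_1^{2/r},\qquad \gamma_0:=\frac{R^2}{(N-1)^2\mu},\qquad \gamma:=\gamma_0-\frac{2\nu_0\lambda_1}{r}.
$$

*For the stress $S(\nabla y)$ and all $y_1,y_2\in V_q$, the difference $w:=y_1-y_2$ satisfies*

$$
\langle\mathcal N(y_1)-\mathcal N(y_2),w\rangle\ge\frac{2\nu_0}{r}\|\nabla w\|^2+2^{-r}\nu_1\|\nabla w\|_{L^q}^q-\gamma_0\|w\|^2. \tag{2}
$$

*Consequently, the difference of any two solutions with the same force obeys*

$$
\|w(t)\|\le e^{\gamma t}\|w(0)\|,\qquad \|w(t)\|\le C(\Omega,\nu_0,\nu_1,r)\,(1+t^{-1/r}). \tag{3}
$$

*If $\gamma<0$, every $f\in V_q'$ has exactly one steady state, and it attracts all solutions exponentially.*

Below the threshold, steady flows can be arbitrarily unstable and steady states arbitrarily far apart, however small the domain and however large the viscosities. Let $\mathcal V_\omega$ consist of the fields of $\mathcal V$ supported in $\omega$. Each $\bar y\in\mathcal V_\omega$ is a steady state of (1) for the control

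$$
v=(\bar y\cdot\nabla)\bar y-\nabla\cdot S(\nabla\bar y)\in C_c(\omega)^N .
$$

**Theorem 4.** *Let $0<r<2$ and $M>0$. There is $\bar y\in\mathcal V_\omega$ such that:*

*(a) the linearization of (1) at $\bar y$ has a solution $e^{\sigma t}u$ with $u\in V\setminus\{0\}$ and $\sigma\ge M$;*

*(b) the control sustaining $\bar y$ has two further steady states in $V_q$, and the three states are at mutual $L^2$ distances at least $M$.*

The proof of Theorem 3 rests on a null Lagrangian identity, which yields

$$
|b(w,y,w)|\le C\int_\Omega|w||\nabla w||\nabla y|.
$$

Both gradients are evaluated at the same point, so the nonlinear viscosity can play the part that the damping plays in [8, 12].

For Theorem 4, we use the control to build a mechanism inside the fluid. Small but rapid spatial oscillations make the viscosity huge on a chosen set, and perturbations then move rigidly there. This borrows the approximation of solids by very viscous fluids [13]; for the rigidity of fine layers in elasticity, see [3]. We arrange the rigid parts into wedges and drive them by the lift-up effect [5]. A wedge of angle $\varepsilon$ driven at shear rate $G$ gains energy at rate $G\varepsilon$, and loses it at rate $\nu_0+\nu_1G^r\varepsilon^2$. The net gain is unbounded exactly when $r<2$.

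Throughout, $C$ is a positive constant that may change between occurrences, and $(\cdot,\cdot)$ is the $L^2$ inner product. We set $(\nabla w)_{ij}=\partial_jw_i$, $\nabla^\perp:=(-\partial_2,\partial_1)$ and $x^\perp:=(-x_2,x_1)$, appending a zero component when $N=3$.

The paper is organized as follows.

- Section 2 constructs the unstable steady flows.
- Section 3 proves Theorems 3, 4 and 2(a).
- Section 4 treats the deformation tensor and proves Theorem 2(b).
- Section 5 discusses the constants, feedback stabilization and open questions.

## 2. Study of the linearized problem

### 2.1. Some auxiliary results

In this section $r>0$ is arbitrary. For all matrices $A$ and $B$,

$$
(S(A)-S(B)):(A-B)\ge\Big[\nu_0+\frac{\nu_1}2\big(|A|^r+|B|^r\big)\Big]|A-B|^2, \tag{4}
$$

since the two sides differ by $\frac{\nu_1}2(|A|^r-|B|^r)(|A|^2-|B|^2)$. The map $S$ is $C^1$, and $S'(A)$ is symmetric with spectrum in $[\nu(A),(1+r)\nu(A)]$. In particular,

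$$
|S(A+B)-S(A)|\le C(r)\big(\nu(A)+\nu_1|B|^r\big)|B|. \tag{5}
$$

For $y\in\mathcal V$, put $[w]_y^2:=\int\nu(\nabla y)|\nabla w|^2$ and

$$
a_y(w,\psi):=\int S'(\nabla y)\nabla w:\nabla\psi,\qquad c_y(w,\psi):=-\int(y\otimes w+w\otimes y):\nabla\psi .
$$

The linearization at $y$ is

$$
\langle w_t,\psi\rangle+a_y(w,\psi)+c_y(w,\psi)=0\qquad(\psi\in V). \tag{6}
$$

The change of variables $y(t,x)=\ell\,\widetilde y(t,(x-x_0)/\ell)$ preserves (1) and (6), with $\nu_i$ replaced by $\ell^{-2}\nu_i$. We may therefore assume, when convenient, that $\omega$ contains the ball $B(0,8)$.

**Lemma 1.** *Let $O\subseteq\omega$ be open, $y\in\mathcal V$ and $\delta>0$. There is $Z\in\mathcal V$, supported in $O$, such that $\|Z\|_\infty\le\delta$ and*

$$
\int_O|\nabla w|\le\delta\,[w]_{y+Z}\qquad(w\in V).
$$

*The same holds with $D$ in place of $\nabla$, both here and in the definition of $[\,\cdot\,]$.*

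*Proof.* Given $n$, choose $\chi\in C_c^\infty(O)$ equal to $1$ on an open set $O'$ with $|O\setminus O'|\le1/(2n)$. Put $Z=j^{-3/2}\nabla^\perp(\chi\cos jx_1)$. Then $\|Z\|_\infty\to0$ as $j\to\infty$, while $|DZ|=(j/2)^{1/2}|\cos jx_1|$ on $O'$.

For large $j$, we thus have $|\nabla(y+Z)|\ge|D(y+Z)|\ge n$ on $O$, except on a set of measure at most $1/n$. The Cauchy–Schwarz inequality gives

$$
\int_O|\nabla w|\le\Big[\big(|O|/(\nu_1n^r)\big)^{1/2}+(n\nu_0)^{-1/2}\Big][w]_{y+Z},
$$

and likewise for $D$. It remains to take $n$ large. ∎

**Lemma 2.** *Let $U$ be open and convex, $\mathbf n\in\mathbb R^N\setminus\{0\}$, and $I\subset\mathbb R$ open and dense. Suppose that $\psi\in H^1(U)^N$ is divergence-free and that $\nabla\psi=0$ a.e. on $\{x\in U:\mathbf n\cdot x\in I\}$. Then $\psi$ depends only on $\mathbf n\cdot x$, and $\psi\cdot\mathbf n$ is constant.*

*Proof.* Take a cube in $U$ with an edge parallel to $\mathbf n$. The traces of $\psi$ on its sections $\{\mathbf n\cdot x=s\}$ depend continuously on $s$ in $L^2$. They are constant functions for $s\in I$, hence for all $s$. The sections of $U$ are connected, so the first assertion follows. The equation $\nabla\cdot\psi=0$ then reads $(\psi\cdot\mathbf n)'=0$. ∎

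### 2.2. Construction of a steady flow

Assume that $B(0,8)\subseteq\omega$. When $N=3$, each rectangle below is understood to be multiplied by $(-1,1)$.

Let $\psi^+$ and $\psi^-$ be the mean values of a field $\psi$ over

$$
P^+:=(2,4)\times(-2,2),\qquad P^-:=(-4,-2)\times(-2,2).
$$

Put $m(\psi):=\psi_2^+-\psi_2^-$, so that $|m(\psi)|\le C\|\psi\|$. The next result makes convection act almost as a symmetric destabilizing term of rank one.

**Proposition 1.** *Let $G>0$ and $0<\varepsilon\le1/2$. There are $\bar y\in\mathcal V_\omega$ and a Lipschitz field $w_*\in V_q$, supported in $B(0,8)$, such that*

$$
m(w_*)=2,\qquad\|w_*\|_{W^{1,\infty}}\le C,\qquad[w_*]_{\bar y}^2\le C(\nu_0+\nu_1G^r\varepsilon^2), \tag{7}
$$

*with $C=C(r)$, and such that the form $e(w,\psi):=c_{\bar y}(w,\psi)+G\varepsilon\,m(w)m(\psi)$ satisfies*

$$
|e(w,\psi)|\le\tfrac1{20}[w]_{\bar y}[\psi]_{\bar y}\qquad(w,\psi\in V). \tag{8}
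$$

*Proof.* **Step 1: the field $w_*$.** Fix a symmetric, compact, nowhere dense set $\mathcal C\subset[-1,1]$ of positive measure. Define

$$
k(s):=\frac2{|\mathcal C|}\int_0^s\chi_{\mathcal C},\qquad K(s):=\int_0^sk,\qquad h(s):=\frac{1+k(s-3)}2,\qquad g(s):=\int_0^sh .
$$

The function $k$ is odd, Lipschitz and locally constant off $\mathcal C$, and $k(s)=\pm1$ for $\pm s\ge1$. Also, $g=0$ on $[0,2]$, $g(s)=s-3$ for $s\ge4$, and $0\le g\le2$ on $[0,5]$.

Let $J$ be the linear map that changes the signs of $x_1$ and $x_2$. Set

$$
\phi(x):=K(x_1-\varepsilon g(x_2))-\varepsilon g(x_2)\quad\text{for }x_2\ge0,\qquad\phi(x):=\phi(Jx)\quad\text{for }x_2<0 .
$$

Since $\phi=K(x_1)$ for $|x_2|\le2$, the function $\phi$ is locally $C^{1,1}$, uniformly in $\varepsilon$. Put $w_*:=\nabla^\perp(\chi\phi)$, where $\chi\in C_c^\infty(B(0,8))$ is a fixed function equal to $1$ on $B(0,7)$. In $B(0,7)\cap\{x_2\ge0\}$,

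$$
w_*=\varepsilon h(x_2)\big(1+k(\xi)\big)e_1+k(\xi)e_2,\qquad\xi:=x_1-\varepsilon g(x_2).
$$

Its form in four boxes is as follows.

| Box | Form of $w_*$ |
|---|---|
| $U_0=(-4,4)\times(-2,2)$ | $k(x_1)e_2$ |
| $U_1=(-4,4)\times(4,5)$ | $\varepsilon e_1+k(x_1-\varepsilon x_2+3\varepsilon)(\varepsilon e_1+e_2)$ |
| $U_2=(2,4)\times(0,5)$ | $2\varepsilon h(x_2)e_1+e_2$ |
| $U_3=(-4,-2)\times(0,5)$ | $-e_2$ |

The first two assertions of (7) follow. Let $U:=\bigcup_j(U_j\cup JU_j)\subset B(0,7)$. Let $O$ be the set of points of $U$ near which $w_*$ is constant. This set is open and $J$-invariant.

**Step 2: the wedge relation.** Call $\psi\in H^1(U)^N$ *admissible* if it is divergence-free and $\nabla\psi=0$ a.e. in $O$. Such a field equals $\psi^+$ on $P^+$, equals $\psi^-$ on $P^-\cup U_3$, and equals some constant $d$ on $U_1\cap U_2$.

Lemma 2 applies in $U_0$, $U_1$ and $U_2$, with normals $e_1$, $e_1-\varepsilon e_2$ and $e_2$. It gives, respectively,

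$$
\psi_1^+=\psi_1^-,\qquad d_1-\varepsilon d_2=\psi_1^--\varepsilon\psi_2^-,\qquad d_2=\psi_2^+ .
$$

Therefore

$$
d_1-\psi_1^+=\varepsilon\,m(\psi). \tag{9}
$$

**Step 3: the driving flow.** Choose $\beta\in C_c^\infty(0,5)$ with $\beta'=1$ on $[2,4]$. Choose a smooth function $\alpha$ of the variables other than $x_2$, compactly supported in the corresponding section of $U_2$, with

$$
\int\alpha=1,\qquad\int x_1\alpha=0 .
$$

The second condition is only needed in Section 4. The field

$$
Y^+:=\alpha\,\beta'(x_2)\,e_1-\partial_1\alpha\,\beta(x_2)\,e_2
$$

is divergence-free and supported in $U_2$.

Let $w$ and $\psi$ be admissible. In $U_2$ they depend only on $x_2$, with $w_2=w_2^+$ and $\psi_2'=0$. Moreover, $\psi'$ vanishes for $x_2\notin[2,4]$. Hence

$$
c_{Y^+}(w,\psi)=-\int_{U_2}\big(Y_2^+\,w\cdot\psi'+w_2Y_1^+\psi_1'\big)=-w_2^+(d_1-\psi_1^+)=-\varepsilon w_2^+m(\psi). \tag{10}
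$$

Here the first term of the integrand has zero integral in $x_1$, and the last equality is (9).

Write $u^J(x):=Ju(Jx)$. This operation preserves admissibility and $m$, and $(w^J)_2^+=-w_2^-$. Thus

$$
c_{(Y^+)^J}(w,\psi)=c_{Y^+}(w^J,\psi^J)=\varepsilon w_2^-m(\psi).
$$

The field $Y:=Y^++(Y^+)^J$, which is independent of $G$ and $\varepsilon$, therefore satisfies

$$
c_Y(w,\psi)=-\varepsilon\,m(w)m(\psi)\qquad\text{for admissible }w,\psi. \tag{11}
$$

**Step 4: enforcing the constraints.** Let $\bar y_n:=GY+Z_n$, where $Z_n$ is given by Lemma 1 with $y=GY$ and $\delta=1/n$. Since $\nabla w_*=0$ in $O$ and $Z_n$ is supported in $O$,

$$
[w_*]_{\bar y_n}^2=\int(\nu_0+\nu_1G^r|\nabla Y|^r)|\nabla w_*|^2 .
$$

On the support of $Y$ we have $|\nabla w_*|\le C\varepsilon$. This proves (7) for every $n$.

Suppose that (8) fails for every $\bar y_n$, and let $w_n,\psi_n$ violate it with $[w_n]_{\bar y_n}=[\psi_n]_{\bar y_n}=1$. Along a subsequence, they converge weakly in $V$ and strongly in $H$. By Lemma 1, their limits $w,\psi$ are admissible. As $\bar y_n\to GY$ uniformly, (11) gives

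$$
c_{\bar y_n}(w_n,\psi_n)+G\varepsilon\,m(w_n)m(\psi_n)\longrightarrow Gc_Y(w,\psi)+G\varepsilon\,m(w)m(\psi)=0 .
$$

This is a contradiction, so some $\bar y_n$ has all the required properties. ∎

### 2.3. Instability of the linear system

**Proposition 2.** *There is $C_0=C_0(r)$ with the following property. Suppose that $\omega$ contains a ball of radius $8\ell$, and that $G>0$, $0<\varepsilon\le1/2$ and $\sigma_0>0$ satisfy*

$$
G\varepsilon\ge C_0\big[\sigma_0+\ell^{-2}(\nu_0+\nu_1G^r\varepsilon^2)\big]. \tag{12}
$$

*Then the linearization at the flow $\bar y$ of Proposition 1, rescaled to that ball, has a nonzero solution $e^{\sigma t}u$ with $\sigma\ge\sigma_0$.*

*Proof.* By scaling we may take $\ell=1$. For $\sigma>0$, put $\|u\|_\sigma^2:=\sigma\|u\|^2+[u]_{\bar y}^2$. By (8), the form $\sigma(\cdot,\cdot)+a_{\bar y}+e$ is coercive in this norm with constant $1/2$, and bounded with constant $r+2$. The Lax–Milgram lemma gives $u_\sigma\in V$, depending continuously on $\sigma$, such that

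$$
\sigma(u_\sigma,\psi)+a_{\bar y}(u_\sigma,\psi)+e(u_\sigma,\psi)=m(\psi)\qquad(\psi\in V).
$$

Taking $\psi=u_\sigma$ gives $\frac12\|u_\sigma\|_\sigma^2\le m(u_\sigma)\le C\|u_\sigma\|$. Hence $m(u_\sigma)\to0$ as $\sigma\to\infty$. Taking $\psi=w_*$ gives $2\le(r+2)\|u_\sigma\|_\sigma\|w_*\|_\sigma$. By (7),

$$
m(u_\sigma)\ge\frac{2}{(r+2)^2\|w_*\|_\sigma^2}\ge\frac1{C_0(\sigma+\nu_0+\nu_1G^r\varepsilon^2)} .
$$

Thus (12) implies $G\varepsilon\,m(u_{\sigma_0})\ge1$. By continuity, $G\varepsilon\,m(u_\sigma)=1$ for some $\sigma\ge\sigma_0$. For this value, $e(u_\sigma,\psi)-m(\psi)=c_{\bar y}(u_\sigma,\psi)$, so $e^{\sigma t}u_\sigma$ solves (6). ∎

## 3. Robustness of the null controls of the model (1)

### 3.1. Two lemmas

The first lemma is the weighted estimate for the convective term.

**Lemma 3.** *Let $r\ge2$ and $\Omega\subseteq B(x_0,R)$. For $w,z\in V_q$,*

$$
|b(w,z,w)|\le\frac{2R}{N-1}\int_\Omega|w|\,|\nabla w|\,|\nabla z| .
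$$

*Proof.* By density we may take $w,z\in\mathcal V$. Put $X:=x-x_0$ and $W:=\nabla w$. For a fixed index $i$, let $F:=w_iw$. With summation over repeated indices,

$$
\partial_k(X_kF_j-X_jF_k)=(N-1)F_j+X\cdot\nabla F_j-X_j\nabla\cdot F .
$$

The tensor on the left is antisymmetric, so this vector field is divergence-free. It is therefore orthogonal to $\nabla z_i$. We also have

$$
\nabla\cdot F=(Ww)_i,\qquad X\cdot\nabla F_j=(WX)_iw_j+w_i(WX)_j .
$$

Summing over $i$, we obtain

$$
(N-1)\,b(w,z,w)=\int_\Omega\big[W(w\otimes X-X\otimes w)-w\otimes WX\big]:\nabla z .
$$

The operator norm of $w\otimes X-X\otimes w$ is at most $|w||X|$. The matrix in brackets thus has norm at most $2R|w||W|$. ∎

The second lemma transfers linear growth to null controls of the nonlinear system.

**Lemma 4.** *Let $r>N/2-1$ and suppose that $\Gamma(T)<\infty$. Let $\bar y:[0,T]\to\mathcal V_\omega$ be piecewise constant. If $w\in L^2(0,T;V)\cap H^1(0,T;V')$ solves (6) with $y=\bar y(t)$, then $\|w(T)\|\le\Gamma(T)\|w(0)\|$.*

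*Proof.* Fix $\delta>0$. Approximate $w$ in the stated space by a finite sum $u=\sum\theta_i(t)u_i$, with smooth $\theta_i$ and $u_i\in\mathcal V$.

Next, let $\widehat y=\vartheta(t)\bar y$, where $0\le\vartheta\le1$ is smooth and vanishes near $0$, near $T$ and near the jumps of $\bar y$. Take $\vartheta=1$ outside a set of small measure. We can arrange that

$$
\sup_t\|u-w\|\le\delta,\qquad\|\rho\|_{L^2(0,T;V')}\le\delta,\qquad\text{where }\rho:=u_t+(a_{\widehat y}+c_{\widehat y})(u,\cdot).
$$

The control $v:=\widehat y_t+(\widehat y\cdot\nabla)\widehat y-\nabla\cdot S(\nabla\widehat y)$ is continuous and supported in $\omega$. It steers $0$ to $0$.

For small $\eta>0$, set $z:=\widehat y+\eta u$ and $y:=y(\cdot\,;\eta u(0),v)$. Since $S$ is $C^1$ and $\nabla\widehat y$, $\nabla u$ are bounded,

$$
z_t+\mathcal N(z)=v+\rho_\eta,\qquad\rho_\eta=\eta\rho+o(\eta)\quad\text{in }L^2(0,T;V').
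$$

By (4),

$$
\frac12\frac d{dt}\|y-z\|^2+\nu_0\|\nabla(y-z)\|^2\le\|\nabla z\|_\infty\|y-z\|^2+|\langle\rho_\eta,y-z\rangle| .
$$

For small $\eta$ we have $\|\nabla z\|_\infty\le\|\nabla\bar y\|_\infty+1$. Gronwall's lemma gives

$$
\|y(T)-\eta u(T)\|\le C\eta\delta+o(\eta),
$$

with $C$ independent of $\delta$. On the other hand, $\|y(T)\|\le\Gamma(T)\,\eta\|u(0)\|$. Divide by $\eta$, let $\eta\to0$, and then let $\delta\to0$. ∎

### 3.2. Proof of Theorem 3

Put $z:=(y_1+y_2)/2$. The convective part of the left-hand side of (2) is

$$
b(w,z,w)+b(z,w,w)=b(w,z,w).
$$

Since $r\ge2$, convexity and the parallelogram law give

$$
\tfrac12\big(|\nabla y_1|^r+|\nabla y_2|^r\big)\ge\big(|\nabla z|^2+\tfrac14|\nabla w|^2\big)^{r/2}\ge|\nabla z|^r+2^{-r}|\nabla w|^r .
$$

The weighted arithmetic–geometric mean inequality gives $(1-2/r)\nu_0+\nu_1s^r\ge\mu s^2$ for $s\ge0$. By (4), the viscous part is therefore at least

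$$
\frac{2\nu_0}r\|\nabla w\|^2+2^{-r}\nu_1\|\nabla w\|_{L^q}^q+\mu\int|\nabla z|^2|\nabla w|^2 . \tag{13}
$$

Lemma 3 and Young's inequality give

$$
|b(w,z,w)|\le\mu\int|\nabla z|^2|\nabla w|^2+\gamma_0\|w\|^2 ,
$$

which proves (2).

For two solutions with the same force, we deduce

$$
\frac12\frac d{dt}\|w\|^2+c\|w\|^{r+2}\le\gamma\|w\|^2,\qquad c=c(\Omega,\nu_1,r)>0 .
$$

Both bounds in (3) follow by comparison with the corresponding ordinary differential equation.

For steady states we use Brézis's theorem on pseudo-monotone operators [11, Ch. 2, §2] in the following form. A coercive map $V_q\to V_q'$ is onto if it is the sum of a bounded continuous monotone map and a map taking weakly convergent sequences to strongly convergent ones.

This applies to $\mathcal N$, because $V_q$ embeds compactly in $L^4$. When $\gamma<0$, uniqueness and attraction follow from (3). ∎

### 3.3. Proof of Theorem 4

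Rescale so that $B(0,8)\subseteq\omega$. For large $G$, apply Proposition 1 with $\varepsilon=G^{-r/2}$. Then $[w_*]_{\bar y}$ stays bounded, whereas

$$
\kappa:=G\varepsilon=G^{1-r/2}\longrightarrow\infty .
$$

Part (a) follows from Proposition 2.

For part (b), write $\mathcal N(\bar y+w)-\mathcal N(\bar y)=\mathcal M(w)-\kappa\,m(w)m$, where

$$
\langle\mathcal M(w),\psi\rangle:=\int\big(S(\nabla\bar y+\nabla w)-S(\nabla\bar y)\big):\nabla\psi+b(w,w,\psi)+e(w,\psi).
$$

Let $E(w):=[w]_{\bar y}^2+\nu_1\|\nabla w\|_{L^q}^q$. For $r<2$ we have $|A|^r+|B|^r\le5(|A|^r+|A+B|^r)$. Thus (4) and (8) give

$$
\langle\mathcal M(w),w\rangle\ge\tfrac1{20}E(w). \tag{14}
$$

By (5), (7), (8) and the bound $|b(w,w,w_*)|\le C\|w\|^2$,

$$
|\langle\mathcal M(w),w_*\rangle|\le C\big(E(w)^{1/2}+E(w)^{1-1/q}+E(w)^{2/q}\big), \tag{15}
$$

with $C$ independent of $G$.

Fix $M'>0$. Since $q>2$, inequality (14) and Brézis's theorem give a solution $w\in V_q$ of

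$$
\mathcal M(w)=\kappa\max\{m(w),M'\}\,m .
$$

Suppose that $m(w)\le M'$. Then (14) gives $E(w)\le20\kappa M'^2$, while the left-hand side of (15) equals $2\kappa M'$. All three exponents in (15) are less than one, so this is impossible for large $\kappa$.

Hence $m(w)>M'$, and therefore $\mathcal N(\bar y+w)=\mathcal N(\bar y)$. Using $\min\{m(w),-M'\}$ instead, we obtain another steady state, with $m(w)<-M'$. Since $|m(\psi)|\le C\|\psi\|$ and $M'$ is arbitrary, part (b) follows. ∎

### 3.4. Proof of Theorem 2(a)

If $r\ge2$, then (3) gives $\Gamma(T)\le e^{\gamma T}$. If $r<2$ and $\Gamma(T)$ were finite, Lemma 4 and Theorem 4(a) would give $e^{MT}\le\Gamma(T)$ for every $M$, which is impossible. ∎

## 4. The model with the deformation tensor

We now prove Theorem 2(b). In this section, $D$ replaces $\nabla$ in the viscous term and in the definitions of $a_y$ and $[\,\cdot\,]_y$. The convective form is unchanged, and can be written

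$$
c_y(w,\psi)=-2\int y\otimes w:D\psi .
$$

Since $2\|Dw\|^2=\|\nabla w\|^2$ on $V$, Lemma 4 holds with the same proof.

### 4.1. Dimension two

**The case $r\ge2$.** Let $\Omega'\supseteq\Omega$ be bounded, open and convex, with first Dirichlet eigenvalue $\Lambda$. Each $w\in\mathcal V$ has the form $\nabla^\perp\phi$, with $\phi\in C_c^\infty(\Omega')$ and $\Lambda\|\phi\|_{L^2(\Omega')}^2\le\|w\|^2$.

The field $\nabla^\perp(\phi w_i)=w_iw+\phi\nabla^\perp w_i$ is orthogonal to gradients. For $z\in\mathcal V$, this and incompressibility give

$$
b(w,z,w)=-\int\phi\sum_i\nabla^\perp w_i\cdot\nabla z_i=-2\int\phi\,\big[(Dw)_{11}(Dz)_{12}-(Dw)_{12}(Dz)_{11}\big].
$$

Consequently,

$$
|b(w,z,w)|\le\int|\phi||Dw||Dz|\le\mu\int|Dz|^2|Dw|^2+\frac{\|w\|^2}{4\mu\Lambda}. \tag{16}
$$

The resulting bound extends to $V_q$ by density. Together with (13), written with $D$, it gives (2) with $Dw$ in place of $\nabla w$ and with $\gamma_0=1/(4\mu\Lambda)$. Hence $\Gamma(T)<\infty$.

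**The case $r<2$.** We check that (11) remains true for divergence-free fields satisfying only $D\psi=0$ in $O$.

Work in $U_0$, $U_1$ or $U_2$, in rotated coordinates for which the normal is $e_2$. The trace argument of Lemma 2 shows that

$$
\psi=\big(p_1(x_2),\ p_2(x_2)+\theta(x_2)x_1\big).
$$

Incompressibility forces $p_2$ and $\theta$ to be constant. Thus $\psi-\theta x^\perp$ has zero gradient in the part of $O$ inside that box. The same conclusion holds in $U_3$, where $\psi$ is a rigid motion, and in the reflected boxes. The boxes are linked by overlaps inside $O$, so $\theta$ is common to all of them. Hence $\psi-\theta x^\perp$ is admissible.

Rotations contribute nothing to either side of (11) in the first argument once $m$ is corrected, and we now make this precise. Let $\theta(\psi)$ denote the $L^2(P^+)$ coefficient of $\psi$ along $(x-3e_1)^\perp$. This is a bounded functional on $L^2$, and it equals $\theta$ on the fields just described. Replace $m$ by

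$$
\widetilde m(\psi):=m\big(\psi-\theta(\psi)x^\perp\big).
$$

Then $\widetilde m(x^\perp)=0$, and $\widetilde m=m$ on admissible fields. In particular, $\widetilde m(w_*)=2$.

We have $c_Y(\cdot,x^\perp)=0$, because $Dx^\perp=0$. For admissible $\psi$, the first equality in (10) gives

$$
c_{Y^+}(x^\perp,\psi)=-\int_{U_2}\big(-x_2Y_2^++x_1Y_1^+\big)\psi_1'=0,
$$

because $\int\partial_1\alpha=\int x_1\alpha=0$. By reflection, $c_Y(x^\perp,\psi)=0$.

Thus (11) holds on the larger class of fields, with $\widetilde m$ in place of $m$. Step 4 of Proposition 1 and the proof of Proposition 2 now apply with $D$ and $\widetilde m$. Taking $\varepsilon=G^{-r/2}$ and using Lemma 4, we get $\Gamma(T)=\infty$. ∎

### 4.2. Dimension three

Here thin rigid discs can spin independently of each other. We use a flow through a stack of such discs to concentrate their angular momentum. Let $r>1/2$ and $B(0,8)\subseteq\omega$, and suppose for contradiction that $\Gamma(T)<\infty$. We write $x=(x',x_3)$ and give the letters $\alpha,\beta,g,U$ new meanings.

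**Step 1: the flow.** Choose a radial $\alpha\in C_c^\infty(\{|x'|<1\})$ with $4\int\alpha=\int_{|x'|<1}|x'|^2$, and put $\beta:=\Delta'\alpha$. For every planar rigid motion $u=p+\theta x^\perp$,

$$
\int\beta\,u\cdot x^\perp\,dx'=\int_{|x'|<1}u\cdot x^\perp\,dx' . \tag{17}
$$

Choose $g\in C_c^\infty(-2,2)$ with $g(x_3)=-x_3$ on $[-1,1]$, and put $U:=g(x_3)\beta(x')e_3$.

Let $I_n:=\{x_3:nx_3\in[0,\frac12]+\mathbb Z\}$. Take smooth $1$-periodic functions $F_0,F_1$ with $F_0'=-1$ and $F_1''=1$ on $[0,\frac12]$. Define

$$
\Psi_n:=g\big(x_3+n^{-1}F_0(nx_3)\big)\big[\alpha+n^{-2}F_1(nx_3)\beta\big],\qquad Y_n:=(-\nabla'\partial_3\Psi_n,\ \Delta'\Psi_n).
$$

For large $n$, these fields are divergence-free, uniformly bounded, and supported in $\{|x'|<1,\ |x_3|<3\}$.

On each interval of $I_n$, the first factor of $\Psi_n$ is a constant $g_n=g(x_3)+O(1/n)$. There

$$
Y_n=g_n\big(-n^{-1}F_1'(nx_3)\nabla'\beta,\ \ \beta+n^{-2}F_1(nx_3)\Delta'\beta\big).
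$$

This is the Kirchhoff–Love ansatz for a bent plate. Since $F_1''=1$, the terms of order one in $DY_n$ cancel, and $DY_n=O(1/n)$ for $x_3\in I_n$.

Fix $G>0$ and set $O_n:=\{|x'|<1,\ |x_3|<3,\ x_3\notin I_n\}$. Let $\bar y_n:=GY_n+Z_n$, where $Z_n$ is given by Lemma 1 for $O_n$, $y=GY_n$ and $\delta=1/n$. For fixed $G$, the fields $\bar y_n$ are uniformly bounded, and

$$
\bar y_n=GU+O(1/n),\qquad D\bar y_n=O(1/n)\qquad\text{outside }O_n. \tag{18}
$$

**Step 2: bounds on the perturbation.** Fix a nonzero $\vartheta_0\in C_c^\infty(-1,1)$. The field $\psi^0:=\vartheta_0(x_3)\chi_{\{|x'|<1\}}x^\perp$ is a nonzero element of $H$. Choose a Stokes eigenfunction $w_0$ with $\|w_0\|=1$ and $(w_0,\psi^0)\ne0$. Let $w_n$ solve the linearization at $\bar y_n$ with datum $w_0$.

Apply Lemma 4 to the flow equal to $0$ on $(0,T-t)$ and to $\bar y_n$ afterwards. During the first interval, $w_0$ is only multiplied by an exponential factor. It follows that

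$$
\|w_n(t)\|\le L\qquad(0\le t\le T),
$$

with $L$ independent of $n$ and $G$.

Fix $s>0$, and take $G$ so large that $\tau:=s/G\le T$. The energy identity gives

$$
\int_0^\tau[w_n]_{\bar y_n}^2\le\frac12+2\int_0^\tau\!\!\int\bar y_n\otimes w_n:Dw_n . \tag{19}
$$

By Young's inequality, the left-hand side is bounded in $n$. Thus $w_n$ is bounded in $L^2(0,\tau;V)$, and so in $L^2(0,\tau;L^6)$. Lemma 1 gives $\chi_{O_n}Dw_n\to0$ in $L^2(0,\tau;L^1)$. By interpolation, this convergence also holds in $L^2(0,\tau;L^{6/5})$.

Together with (18), this allows us to replace $\bar y_n$ by $GU$ on the right of (19), with an error $o(1)$. Integration by parts gives

$$
2\int U\otimes w_n:Dw_n=-\int\Big(\tfrac12|w_n|^2\,\nabla\cdot U+(w_n\cdot\nabla)U\cdot w_n\Big)\le CL^2 .
$$

We obtain a bound independent of $G$:

$$
\limsup_{n\to\infty}\ \nu_0\int_0^\tau\|Dw_n\|^2\le\frac12+CL^2s . \tag{20}
$$

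Along a subsequence, $w_n\rightharpoonup w$ in $L^2(0,\tau;V)$, and $\|w(t)\|\le L$ for a.e. $t$. Let $\zeta_n(x_3):=2\int_0^{x_3}\chi_{I_n}$. Then

$$
|\zeta_n-x_3|\le\frac1n,\qquad(1-\chi_{I_n})-\frac12=\frac12(x_3-\zeta_n)' .
$$

Integration by parts in $x_3$ shows that $(1-\chi_{I_n})w_n\to w/2$ in distributions. Horizontal derivatives commute with multiplication by $1-\chi_{I_n}$. Hence $(Dw)_{ij}=0$ for $i,j\in\{1,2\}$ in $\{|x'|<1,\ |x_3|<3\}$.

For a.e. $(t,x_3)$ with $|x_3|<3$, the horizontal part of $w$ is therefore a rigid motion of the unit disc, and (17) applies to it.

**Step 3: transport of angular momentum.** Put $\vartheta(t,x_3):=\vartheta_0(e^{Gt}x_3)$, so that

$$
\vartheta_t+Gg\,\partial_3\vartheta=0,\qquad|\vartheta_t|\le CG. \tag{21}
$$

For $0<\delta<1$, let $0\le\chi\le1$ be a smooth radial function of $x'$, equal to $1$ for $|x'|\le1$ and to $0$ for $|x'|\ge1+\delta$. Define

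$$
\psi_n:=\vartheta(t,\zeta_n(x_3))\,\chi\,x^\perp .
$$

This field is divergence-free, satisfies $D\psi_n=0$ in $O_n$, and obeys $\|\nabla\psi_n\|_\infty\le C(s,\delta)$ on $[0,\tau]$. Testing the equation of $w_n$ with it gives

$$
(w_n(\tau),\psi_n(\tau))-(w_0,\psi_n(0))=\int_0^\tau\Big[(w_n,\partial_t\psi_n)+2\int\bar y_n\otimes w_n:D\psi_n-a_{\bar y_n}(w_n,\psi_n)\Big].
$$

By (18) and (20), the absolute value of the viscous contribution has upper limit at most $C(s,\delta,L)G^{-1/2}$.

In the convective contribution we may replace $\bar y_n$ by $GU$, and

$$
2\,U\otimes w_n:D\psi_n=g\beta\,(w_n\cdot x^\perp)\,\partial_3\big[\vartheta(t,\zeta_n)\big].
$$

After an integration by parts in $x_3$, we can pass to the limit, since $\vartheta(t,\zeta_n)\to\vartheta$ uniformly. The first two terms on the right thus converge to

$$
\int_0^\tau\!\!\int\big(\chi\,\vartheta_t+Gg\beta\,\partial_3\vartheta\big)\,w\cdot x^\perp .
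$$

The integral over $|x'|<1$ vanishes by (17) and (21). The remaining integral, over $1<|x'|<1+\delta$, is at most $CLs\,\delta^{1/2}$ in absolute value. Finally, $\lim_n\|\psi_n(\tau)\|\le Ce^{-s/2}$. Altogether,

$$
|(w_0,\vartheta_0\chi x^\perp)|\le CLe^{-s/2}+CLs\,\delta^{1/2}+C(s,\delta,L)G^{-1/2}.
$$

Let $G\to\infty$, then $\delta\to0$, then $s\to\infty$. We get $(w_0,\psi^0)=0$, contrary to the choice of $w_0$. This completes the proof of Theorem 2. ∎

## 5. Comments and perspectives

In this section the stress is again $S(\nabla y)$, unless stated otherwise.

### 5.1. On the size of the constants

Let $r\ge2$ and define $\mathrm{Re}(\ell):=\ell^2\nu_0^{1/r-1}\nu_1^{-1/r}$, a number that involves no velocity or force. Since $\lambda_1\ge R^{-2}$, we have $\gamma<0$ whenever $\mathrm{Re}(R)^2<2/r$.

Conversely, suppose that $\omega$ contains a ball of radius $8\ell$ with $\mathrm{Re}(\ell)\ge3C_0$. Proposition 2, with $\varepsilon=1/2$ and $G=(\nu_0/\nu_1)^{1/r}$, gives an unstable steady flow. The smallness condition in Theorem 3 is thus optimal up to a constant when $\ell$ and $R$ are comparable.

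For $r=2$, the choice $\varepsilon=1/2$, $G=\ell^2/(C_0\nu_1)$ gives an eigenvalue

$$
\sigma\ge\frac{\ell^2}{4C_0^2\nu_1}-\frac{\nu_0}{\ell^2}
$$

whenever the right-hand side is positive. This lower bound has the same form as $\gamma$.

The numerical experiment of [2] uses $\Omega=(0,3)^2$, $r=2$, $\nu_0=100$ and $\nu_1=0.01$. Since $|Dw|\le|\nabla w|$, estimate (16) also applies to the full gradient. With $\lambda_1\ge\Lambda=2\pi^2/9$, it yields

$$
\|y(t;y_0,v)-y(t;\widetilde y_0,v)\|\le e^{-207t}\|y_0-\widetilde y_0\|
$$

for all initial data and all controls.

### 5.2. On feedback stabilization and determining modes

Let $P_n$ be the orthogonal projection onto the first $n$ Stokes eigenfunctions. Unlike those of [1], the thresholds below do not depend on the force. The feedback acts on the whole domain.

**Corollary 1.** *Let $r\ge2$ and $\lambda>0$, and choose $n$ with $2\nu_0\lambda_{n+1}/r\ge\gamma_0+\lambda$. Let $\bar y$ be any solution with a force $f\in L^{q'}_{\rm loc}([0,\infty);V_q')$.*

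*(a) Every solution, in the class of Theorem 1, of*
$$y_t+\mathcal N(y)=f-(\gamma_0+\lambda)P_n(y-\bar y)$$
*satisfies $\|y(t)-\bar y(t)\|\le e^{-\lambda t}\|y(0)-\bar y(0)\|$.*

*(b) If $y_t+\mathcal N(y)=f$ and $P_n(y-\bar y)(t)\to0$ as $t\to\infty$, then $\|y(t)-\bar y(t)\|\to0$.*

*Proof.* Put $w:=y-\bar y$. By (2) and the choice of $n$,

$$
\langle\mathcal N(y)-\mathcal N(\bar y),w\rangle\ge\lambda\|w\|^2-(\gamma_0+\lambda)\|P_nw\|^2 .
$$

Both assertions follow from the energy identity for $w$ and Gronwall's lemma. ∎

### 5.3. Some open questions

**Simultaneous controllability.** For $r\ge2$, (3) prevents one control from steering two given states near two arbitrary targets, even when $\omega=\Omega$. For $r<2$ this obstruction disappears. We do not know whether simultaneous approximate controllability then holds.

**Attractors.** For $r\ge2$, Corollary 1 suggests that the fractal dimension of the global attractor is bounded independently of the force. We have not proved this.

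**The optimal rate.** For $r>2$, we have not determined the order of the largest growth rate as $\nu_0\to0$.

**The deformation tensor in dimension three.** Section 4.2 proves unbounded amplification over a finite time. It does not produce steady flows with arbitrarily large eigenvalues, and we leave their existence open.

## References

1. Y. Cao, A. Giorgini, M. Jolly, A. Pakzad, *Continuous data assimilation for the 3D Ladyzhenskaya model: analysis and computations*, arXiv:2108.03513.
2. P. Carvalho, J. Límaco, D. Menezes, Y. Thamsten, *Local null controllability of a class of non-Newtonian incompressible viscous fluids*, arXiv:2307.04064.
3. F. Christowiak, C. Kreisbeck, *Asymptotic rigidity of layered structures and its application in homogenization theory*, Arch. Ration. Mech. Anal. 235 (2020).
4. Q. Du, M. D. Gunzburger, *Finite-element approximations of a Ladyzhenskaya model for stationary incompressible viscous flow*, SIAM J. Numer. Anal. 27 (1990).
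5. T. Ellingsen, E. Palm, *Stability of linear flow*, Phys. Fluids 18 (1975).
6. E. Fernández-Cara, S. Guerrero, O. Yu. Imanuvilov, J.-P. Puel, *Local exact controllability of the Navier–Stokes system*, J. Math. Pures Appl. 83 (2004).
7. B. Gess, W. Liu, A. Schenke, *Random attractors for locally monotone stochastic partial differential equations*, arXiv:1908.03539.
8. K. W. Hajduk, J. C. Robinson, *Energy equality for the 3D critical convective Brinkman–Forchheimer equations*, J. Differential Equations 263 (2017).
9. F. Huang, Z. Liu, Y. Zhuo, *Global controllability of the Navier–Stokes equations with no-slip walls*, arXiv:2612.21185.
10. O. A. Ladyzhenskaya, *The Mathematical Theory of Viscous Incompressible Flow*, 2nd ed., Gordon and Breach, 1969.
11. J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, 1969.
12. M. T. Mohan, *Stochastic convective Brinkman–Forchheimer equations*, preprint, 2020.
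13. J. A. San Martín, V. Starovoitov, M. Tucsnak, *Global weak solutions for the two-dimensional motion of several rigid bodies in an incompressible viscous fluid*, Arch. Ration. Mech. Anal. 161 (2002).
14. V. I. Yudovich, *An example of loss of stability and generation of a secondary flow in a closed vessel*, Mat. Sb. 74 (1967).
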